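# How do weak correlations add up in a large network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy consistent with the pairwise correlations among $N$ neurons can be expanded in powers of the correlations, but the terms grow with $N$. We ask what the entropy itself does. We draw binary cells independently from a fixed population, with firing probabilities bounded away from 0 and 1 and any bounded correlation kernel that can be realized at every $N$, and we scale the correlations down by a factor $F$. We prove a variational formula for the entropy reduction whose relative error vanishes as $N\to\infty$, uniformly in $F$. There is a thermodynamic limit, in which the reduction is linear in small $F$. At fixed $NF$, the sum of ring diagrams is exact up to a threshold, which may be infinite. Beyond it, the model assigns part of the correlations to macroscopic bursts with probability of order $1/N$. For a common firing probability $p\to0$, taken after $N\to\infty$, the threshold is of order $p\ln(1/p)$, far inside the radius of convergence of the ring series. With finitely many cell types, the linear coefficient vanishes in this limit if and only if the correlation matrix is completely positive.

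## I. Introduction

Two nearby neurons in the retina are usually weakly correlated. But nearly every pair is correlated, and pairs outnumber cells. A standard measure of the total effect is the largest entropy that a distribution can have while matching the firing rates and pairwise correlations [1,2]. The maximizing distribution is an Ising model.

Azhar and Bialek [3] expanded this entropy to fourth order in the correlations. They considered $N$ cells drawn from a larger population, multiplied every correlation coefficient by $F$, and mapped the part of the $(N,F)$ plane in which successive terms decrease. This region shrinks as $N$ grows, because the $k$th term is of order $(NF)^k$. They also pointed to the difficulty of defining a thermodynamic limit at fixed correlations. What does the entropy do over the rest of the plane?

Two pieces of the answer are known. Sessak and Monasson [4] summed the ring diagrams of the expansion, and related formulas were derived for couplings of low rank [5]. For identical cells, the model at large $N$ can split into two peaks of activity [6–8]. Di Carlo et al. [9] showed that models matching the mean and variance of the summed activity are driven to a first order transition, where naive mean field inversion fails; see also Ref. [10]. These exact solutions rely on having a single collective variable. To our knowledge, no formula has been given that covers a general heterogeneous population and connects the perturbative region to $N=\infty$.

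Here we derive such a formula, allowing kernels of infinite rank and correlations of both signs. The model has two ways to produce correlations: it can reshape the Gaussian fluctuations of typical states, or it can add rare macroscopic events. The entropy is set by the cheapest combination. The proofs, given in the Appendices, use Laplace asymptotics in the manner of Ref. [11] and a separation of small and large fluctuations borrowed from the Lévy–Khintchine formula.

## II. Calculation of the entropy at large $N$

### A. Cells drawn from a population

Let $(U,\pi)$ be a standard probability space of cell types. We are given a measurable function $m(u)$ with $|m|\le1-\delta$ for some $\delta>0$, and a bounded symmetric measurable kernel $C(u,v)$. We also regard $C$ as an operator on $L^2(\pi)$, and assume that it is nonzero. Types $u_1,u_2,\dots$ are drawn independently from $\pi$, and "almost surely" refers to this draw. The spins $\sigma_i=\pm1$ must satisfy

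$$
\langle z_i\rangle=0,\qquad \langle z_iz_j\rangle=F\,C(u_i,u_j)\quad(i\ne j),\qquad z_i=\frac{\sigma_i-m(u_i)}{\sqrt{1-m(u_i)^2}} .\tag{1}
$$

Our only further assumption is that for some $F_0>0$, almost surely, these constraints can be met for every $N$ at $F=F_0$. Mixing with the independent distribution $P_0$ then meets them for all $0\le F\le F_0$.

Let $S(N,F)$ be the maximum entropy in nats, and $S_0$ the entropy of $P_0$. The entropy reduction is

$$
\Delta(N,F)=S_0-S(N,F)=\min_P D_{\rm KL}(P\|P_0),
$$

where $P$ obeys Eq. (1). It is convex and nondecreasing in $F$.

A *pattern* is a function $f(u)$ such that $m+\sqrt{1-m^2}\,f$ lies in $[-1,1]$. It describes independent cells with $\langle z_i\rangle=f(u_i)$. Let $\mathcal M\subset L^2(\pi)$ be the set of patterns. The cost of a pattern, per cell, is

$$
I(f)=\int {\rm kl}\big(m+\sqrt{1-m^2}\,f\,\big\|\,m\big)\,d\pi ,
$$

where ${\rm kl}$ is the relative entropy between spins with the two given means. We have

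$$
\frac\theta2\|f\|^2\le I(f)\le\|f\|^2,\qquad \theta=\operatorname*{ess\,inf}_u\,(1-m^2)\frac{\tanh^{-1}m}{m}\in(0,1].\tag{2}
$$

The upper bound compares relative entropy with $\chi^2$. The lower bound is the Kearns–Saul inequality [12]. It holds because the negative entropy of a spin is strictly convex in the square of its mean, and so lies above its tangent at $m^2$. For a single spin, equality holds exactly when the new mean is $\pm m$.

For a measure $\nu$ on patterns, we write $B_\nu(u,v)=\int f(u)f(v)\,d\nu(f)$. We call $\nu$ centered if $\int f\,d\nu=0$.

### B. The thermodynamic limit

At fixed $F$, only mixtures of independent distributions matter, as in de Finetti's theorem.

**Result 1.** *Almost surely, for every $F\in[0,F_0]$,*

$$
\frac{\Delta(N,F)}N\to d(F)=\min\Big\{\int I\,d\nu:\ \nu\text{ a centered probability measure on }\mathcal M,\ B_\nu=FC\Big\}.\tag{3}
$$

*In particular, $C$ is positive semidefinite and has finite trace.*

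The number $F\,{\rm Tr}\,C$ is the average fraction of a cell's variance that is shared with the population. We write $\lambda_1$ for the largest eigenvalue of $C$.

### C. The whole plane

For a symmetric Hilbert–Schmidt operator $A$ with eigenvalues $a_k$, let

$$
G(A)=\frac12\sum_k\big[a_k-\ln(1+a_k)\big],
$$

with $G(A)=\infty$ unless all $a_k>-1$. This is the cost of changing the covariance of a Gaussian from $1$ to $1+A$. Define

$$
\Phi(x)=\min_\nu\Big[G(xC-B_\nu)+\int I\,d\nu\Big],\tag{4}
$$

$$
\Lambda=\min_{\nu:\,B_\nu\preceq C}\Big[\frac12{\rm Tr}(C-B_\nu)+\int I\,d\nu\Big].\tag{5}
$$

Here $\nu$ runs over positive measures on $\mathcal M\setminus\{0\}$, of any total mass, with $\int I\,d\nu<\infty$.

To read Eq. (4), set $x=NF$. A pattern $f$ used with probability $w/N$ costs $wI(f)$ and supplies correlations $wf(u)f(v)/N$. Typical states must supply the remainder.

**Result 2.** *The minima in Eqs. (4) and (5) are attained, and*

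$$
\lim_{F\to0}\frac{d(F)}F=\lim_{x\to\infty}\frac{\Phi(x)}x=\Lambda,\qquad \frac\theta2{\rm Tr}\,C\le\Lambda\le\frac12{\rm Tr}\,C .\tag{6}
$$

*Almost surely, as $N\to\infty$,*

$$
S_0-S(N,F)=[1+o(1)]\ \Phi(NF)\,\frac{d(F)}{\Lambda F}\qquad\text{uniformly in }0<F\le F_0 .\tag{7}
$$

At every finite $N$ the series starts at order $F^2$. In the thermodynamic limit the leading term is instead $\Lambda F$, and $\Phi$ describes the passage from one behavior to the other.

### D. Remarks on perturbation theory

At fixed $x=NF$, only the rings survive among the terms computed in Ref. [3]. They give the first three terms of

$$
G(xC)=\sum_{k\ge2}\frac{(-x)^k}{2k}{\rm Tr}\,C^k .\tag{8}
$$

This series has radius of convergence $1/\lambda_1$, as noted in Ref. [4], and does not depend on the firing rates. It corresponds to taking $\nu=0$ in Eq. (4). To say when that choice is right, let

$$
J_x=xC(1+xC)^{-1},\qquad x_c=\sup\big\{x\ge0:\ I(f)\ge\tfrac12(f,J_xf)\text{ for all }f\in\mathcal M\big\}.\tag{9}
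$$

Equation (2) gives $x_c\lambda_1\ge\theta/(1-\theta)$. Thus $x_c$ is positive, and it is infinite if $m\equiv0$.

A *burst* is an event $|N^{-1}\sum_i\phi(u_i)z_i|>\epsilon$, where the bounded function $\phi$ and the number $\epsilon>0$ do not depend on $N$.

**Result 3.** *Fix $x>0$ and set $F=x/N$. The following hold, with limits as $N\to\infty$ understood almost surely.*

*(a) If $x\le x_c$, then $\Phi(x)=G(xC)$, and each burst has probability $o(1/N)$ in the maximum entropy model.*

*(b) If $x>x_c$, then $\Phi(x)<G(xC)$, and some finite union of bursts has probability of exact order $1/N$.*

*(c) Let $\nu$ minimize Eq. (4), and put $A=xC-B_\nu$ and $J=A(1+A)^{-1}$. Then*

$$
I(f)\ge\tfrac12(f,Jf)\ \text{ on }\mathcal M,\ \text{ with equality }\nu\text{-almost everywhere}.\tag{10}
$$

*If $\hat J_{ij}$ is the coefficient of $z_iz_j$ in the logarithm of the maximum entropy distribution, then $N^{-1}\sum_{i\ne j}\hat J_{ij}H(u_i,u_j)\to{\rm Tr}\,JH$ for each bounded symmetric kernel $H$.*

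The function $I(f)-\frac12(f,Jf)$ is the mean field free energy per cell. Equation (10) says that the burst patterns are exactly degenerate with the typical state $f=0$. The coexistence found for one collective variable in Ref. [9] therefore occurs throughout $x>x_c$, for every population considered here. Mean field inversion gives the right coarse-grained couplings once the contribution of the bursts has been subtracted.

## III. Results for sparsely firing neurons

First consider identical cells, with $m\neq0$ and $C\equiv c$. The optimal burst reverses the mean, $m\to-m$. We find $x_cc=\theta/(1-\theta)$ and

$$
\Phi(x)=\tfrac12\big[\theta xc+\theta+\ln(1-\theta)\big]\qquad(x\ge x_c).
$$

For a firing probability $p=(1+m)/2=0.03$, the threshold is $x_cc\approx0.27$. The ring series stops giving the entropy while each of its terms is still less than a third of the preceding one.

In a heterogeneous population the answer depends on the arrangement of the correlations. By Result 1, a kernel allowed for one choice of $m$ is allowed for any other, after shrinking the patterns and reducing $F_0$. We can therefore vary the firing rates with $C$ fixed.

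**Result 4.**

*(a) If $m(u)^2>1/3$ for all $u$, as happens when every firing probability is below $0.21$, then $x_c<\infty$. For any constant $m$ with $m^2\le1/3$, there is a kernel with $x_c=\infty$.*

*(b) For a common firing probability $p\to0$,*

$$
x_c=[1+o(1)]\,\frac{2p\ln(1/p)}{\kappa},\qquad \kappa=\sup_{\pi(E)>0}\frac1{\pi(E)}\iint_{E\times E}C\,d\pi\,d\pi .
$$

*(c) Suppose in addition that there are finitely many types. If $C$ is completely positive [13], meaning that $C(u,v)=\sum_lt_l(u)t_l(v)$ with all $t_l\ge0$, then $\Lambda$ is of exact order $p\ln(1/p)$. Otherwise $\Lambda$ stays bounded away from zero as $p\to0$.*

*(d) Fix a common $m\ne0$. Given a rational positive semidefinite matrix $C$ on any finite number of equally frequent types, it is NP-hard to decide whether $\Lambda=\frac\theta2{\rm Tr}\,C$.*

Part (b) has a simple reading. Bursts appear as soon as some subpopulation of $n$ cells, with mean correlation coefficient $\bar C$, reaches $n\bar C\approx2p\ln(1/p)$.

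Part (c) says that sparse cells can produce correlations cheaply only if the correlations can be built from events in which firing rates go up. It is not enough for all the correlations to be positive. Take six equally frequent, equally spaced preferred directions, with $C\propto1+\gamma\cos(\vartheta-\vartheta')$ and $0<\gamma<1$. This matrix is completely positive exactly when $\gamma\le2/3$. The order of magnitude of $\Lambda$ changes there, although nothing happens to Eq. (8).

## IV. Discussion

If strong correlations are those that force the maximum entropy model into macroscopic collective events, then at large $N$ they begin at $NF=x_c$. Convergence of the ring series does not locate this point. For unbiased cells the series diverges at $NF=1/\lambda_1$, yet $G$ gives the entropy at every fixed $NF$. For sparse cells there is a range in which the series converges rapidly to the wrong answer.

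The bursts are a prediction of the model, and the correlations alone do not imply them. Take a mixture from Eq. (3) at $F_0$ and multiply its patterns by $\sqrt{F/F_0}$. It obeys Eq. (1), but as $F\to0$ its bursts are exponentially rare in $N$. Looking for the predicted patterns in data is therefore a test of the pairwise description.

Our results give no rate of convergence, so their accuracy for a few tens of cells remains to be checked. They take $N\to\infty$ before $p\to0$, which differs from the regime $Np\ll1$ of Ref. [14]. They also do not cover spin glass correlations of size $N^{-1/2}$ with independent signs.

## Appendix A: Lower bounds on the entropy reduction

Let $\psi_u(t)=\ln\langle e^{tz}\rangle_0$ for a cell of type $u$, where the subscript refers to $P_0$, and let $\Psi(\phi)=\int\psi_u(\phi(u))\,d\pi$. Legendre duality for one spin shows that $\Psi$ and $I$ are convex conjugates on $L^2(\pi)$, with $I=\infty$ outside $\mathcal M$. Since $z$ is uniformly bounded, $\Psi$ is Lipschitz and $\psi_u(t)=t^2/2+O(|t|^3)$ uniformly in $u$.

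Choose an orthonormal basis of bounded functions $\phi_a$, and put

$$
y_a=\frac1N\sum_i\phi_a(u_i)z_i .
$$

The sequence $y$ lies in a fixed product $\mathcal Y$ of compact intervals, which contains $\mathcal M$ if we identify functions with their coefficients. A superscript $(k)$ means restriction to the first $k$ coordinates. The functions

$$
I_k(y)=\sup_{t\in\mathbb R^k}\big[t\cdot y^{(k)}-\Psi(t\cdot\phi^{(k)})\big]
$$

are lower semicontinuous. By Eq. (2), $I_k\ge\theta|y^{(k)}|^2/2$. They therefore increase to $I$ on $\mathcal M$ and to $\infty$ on the rest of $\mathcal Y$.

We use the strong law of large numbers for sums over cells and over pairs of cells. Almost surely, $N^{-1}\sum_i\psi_{u_i}(t\cdot\phi^{(k)}(u_i))\to\Psi(t\cdot\phi^{(k)})$ for all $k$ and $t$, and Eq. (1) implies

$$
\langle y_a\rangle=0,\qquad\langle y_ay_b\rangle=\frac{\delta_{ab}+o(1)}N+F\,[(\phi_a,C\phi_b)+o(1)].\tag{A1}
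$$

The errors do not depend on $F$. For the rest of this Appendix we fix such a draw.

**Lemma 1.** *Let $g$ be continuous on $\mathbb R^k$.*

*(i) If $g\le I_k$, then $\langle e^{Ng(y^{(k)})}\rangle_0\le e^{o(N)}$.*

*(ii) If $g<I_k$ away from $0$, and $g(y)=\frac12y\cdot Jy$ near $0$ with $J\prec1$, then $\langle e^{Ng(y^{(k)})}\rangle_0\to\det(1-J)^{-1/2}$.*

*Proof.* A compact set on which $g<I_k$ is covered by finitely many open sets, on each of which $g(y)\le t\cdot y-\Psi(t\cdot\phi^{(k)})-\epsilon$ for some $t$ and $\epsilon>0$. Its contribution to the average is exponentially small. Applied to $g$ minus a small constant, this proves (i). In (ii), it lets us restrict to $|y^{(k)}|\le r$ for any fixed $r>0$.

By the central limit theorem, $Y=\sqrt N\,y^{(k)}$ tends to a standard Gaussian. Choose $0<\beta<\beta'<1$ with $J\prec\beta$. For small $r$ and large $N$,

$$
\ln\langle e^{Nt\cdot y^{(k)}}\rangle_0\le N|t|^2/(2\beta')\qquad(|t|\le r).
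$$

Chernoff's bound on a finite net of directions gives $P_0(|Y|>s)\le{\rm const}\cdot e^{-\beta s^2/2}$ for $s\le r\sqrt N$. Hence $e^{Y\cdot JY/2}$, restricted to $|Y|\le r\sqrt N$, is uniformly integrable, and its average tends to the Gaussian integral. ∎

We apply the lemma through the Gibbs inequality

$$
\Delta\ge N\langle g\rangle-\ln\langle e^{Ng}\rangle_0,\tag{A2}
$$

where the first average is in the maximum entropy model. For each $k$, choose continuous functions $w_n\ge0$ increasing to $I_k$. Consider any sequence of pairs $(N,F)$ with $N\to\infty$. We pass to subsequences as needed.

**The case $F\to F_*>0$.** The law of $y$ converges to a probability measure $\nu$ on $\mathcal Y$. By Eq. (A1), it is centered and has second moments $F_*C$. Equation (A2) and Lemma 1(i) give $\liminf\Delta/N\ge\int w_n\,d\nu$. Letting $n$ and then $k$ grow,

$$
\liminf\Delta/N\ge\int I\,d\nu .\tag{A3}
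$$

Since $\Delta\le N\ln2$, the measure $\nu$ is carried by $\mathcal M$, and so is admissible in Eq. (3). This also shows that $C$ is positive semidefinite with finite trace.

**The case $NF\to x\in(0,\infty)$.** Let $\nu_N$ be $N$ times the law of $y$. Each $\int y_a^2\,d\nu_N$ is bounded. Along a subsequence, therefore, $\nu_N$ converges vaguely on $\mathcal Y\setminus\{0\}$ to a measure $\nu$ with $\int y_a^2\,d\nu<\infty$.

Fix a symmetric $k\times k$ matrix $J\prec1$. Let $\chi_n:\mathbb R^k\to[0,1]$ be continuous, equal to 1 for $|y|\le1/n$ and to 0 for $|y|\ge2/n$. Put

$$
g_n(y)=\tfrac12\chi_n\,y\cdot Jy+(1-\chi_n)(1-1/n)\,w_n .
$$

Taking $t=y$ in the definition of $I_k$ gives $I_k(y)\ge|y|^2/2-O(|y|^3)$. Thus Lemma 1(ii) applies to $g_n$ for large $n$. The difference $g_n-\frac12y\cdot Jy$ has compact support in $\mathcal Y\setminus\{0\}$, so Eqs. (A1) and (A2) give

$$
\liminf\Delta\ge\tfrac12{\rm Tr}\,J(1+xC^{(k)})+\tfrac12\ln\det(1-J)+\int\big(g_n-\tfrac12y\cdot Jy\big)\,d\nu .
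$$

Let $n\to\infty$, using Fatou's lemma for the part containing $w_n$ and dominated convergence for the quadratic part. We obtain

$$
\liminf\Delta\ge\tfrac12{\rm Tr}\,J\big(1+xC^{(k)}-B_\nu^{(k)}\big)+\tfrac12\ln\det(1-J)+\int I_k\,d\nu .
$$

We may assume that the left side is finite. Taking $J=0$ then shows that $\nu$ is carried by $\mathcal M$, with $\int I\,d\nu<\infty$. The supremum of the first two terms over $J\prec1$ is $G(xC^{(k)}-B^{(k)}_\nu)$. Since $G$ is lower semicontinuous in the Hilbert–Schmidt norm, letting $k\to\infty$ gives

$$
\liminf\Delta\ge G(xC-B_\nu)+\int I\,d\nu .\tag{A4}
$$

**The case $F\to0$, $NF\to\infty$.** Now let $\nu_N$ be $1/F$ times the law of $y$. Any vague limit has $B_\nu\preceq C$, by Eq. (A1) and Fatou's lemma. Repeat the last argument after dividing Eq. (A2) by $NF$. The determinant drops out, leaving $\frac12{\rm Tr}\,J(C^{(k)}-B_\nu^{(k)})+\int I_k\,d\nu$. Let $J\to1$ and $k\to\infty$:

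$$
\liminf\frac{\Delta}{NF}\ge\tfrac12{\rm Tr}(C-B_\nu)+\int I\,d\nu .\tag{A5}
$$

## Appendix B: Upper bounds on the entropy reduction

We need distributions that obey Eq. (1) exactly. Until the end of this Appendix, the minima in Eqs. (3)–(5) should be read as infima.

**Mixtures.** Given a centered probability measure $\nu$ on $\mathcal M$, take a jointly measurable version of $f(u)$. Draw $f$ from $\nu$, and then draw independent spins with $\langle z_i\rangle=f(u_i)$. Call the resulting distribution $P_\nu$. Almost surely it has zero means and pair moments $B_\nu(u_i,u_j)$. Convexity and the law of large numbers give

$$
D_{\rm KL}(P_\nu\|P_0)\le N\Big[\int I\,d\nu+o(1)\Big].\tag{B1}
$$

Thus $\limsup\Delta/N\le d(F)$ at each fixed $F$.

**Simplifying the measure.** Let $\int I\,d\nu<\infty$. Discard the patterns of very small norm, leaving a finite measure. Cut the rest into countably many sets of small diameter, keep finitely many, and replace each by an atom of the same mass at its barycenter. These steps decrease both $\int I\,d\nu$ and the operator $B_\nu$, and change ${\rm Tr}\,B_\nu$ as little as we wish.

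Let the resulting measure have mass $M$ and first moment $\bar f$. To center it, add an atom of mass $1/\epsilon$ at $-\epsilon\bar f$. This costs at most $\epsilon\|\bar f\|^2$, and adds $\epsilon\,\bar f\otimes\bar f\preceq\epsilon MB_\nu$ to $B_\nu$. Then divide the measure by $1+\epsilon M$.

We obtain a centered, finitely supported $\nu'$ with $B_{\nu'}\preceq B_\nu$. Both ${\rm Tr}(B_\nu-B_{\nu'})$ and any increase in cost can be made arbitrarily small. Since $G$ is continuous where it is finite, such measures suffice in Eqs. (4) and (5).

**Small corrections.** Let $v$ list the moments $\langle z_i\rangle$ and $\langle z_iz_j\rangle$, $i<j$, and let $|v|$ be its Euclidean norm. Let $\mathcal D(v)$ be the least value of $D_{\rm KL}(P\|P_0)$ with these moments. The function $\mathcal D$ is convex.

**Lemma 2.** *For small $|v|$, $\mathcal D(v)=\frac12|v|^2+O(|v|^3)$. The range and the constant depend only on $\delta$.*

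*Proof.* Put $Q=\sum_it_iz_i+\sum_{i<j}t_{ij}z_iz_j$. Under $P_0$ it has mean zero and variance $|t|^2$. Hypercontractivity for polynomials of degree two in independent biased bits [15] states that $\langle|Q|^r\rangle_0^{1/r}\le K_\delta\,r|t|$ for $r\ge2$. Summing the exponential series gives $\ln\langle e^Q\rangle_0=\frac12|t|^2+O(|t|^3)$ for small $|t|$.

By duality, $\mathcal D(v)=\sup_t[t\cdot v-\ln\langle e^Q\rangle_0]$. The concave function in brackets vanishes at $t=0$ and is negative on $|t|=3|v|$. Its supremum is therefore reached inside that sphere, where the expansion applies. ∎

In particular,

$$
\Delta=[1+o(1)]\,\tfrac14(NF)^2\,{\rm Tr}\,C^2\qquad(NF\to0).\tag{B2}
$$

**Typical states.** For a kernel $A$, let $v_N[A]$ be the vector with zero means and pair moments $A(u_i,u_j)/N$.

**Lemma 3.** *If $A\succ-1$ is a bounded symmetric kernel and $a_N\to1$, then almost surely $\limsup\mathcal D(a_Nv_N[A])\le G(A)$.*

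*Proof.* Take $\eta>0$ so small that $A'=A/(1-\eta)\succ-1$, and let $\epsilon>0$. For large $k$, smoothly truncate the Gaussian with covariance $1+A'^{(k)}$. This gives an even, smooth, compactly supported density $\rho$ relative to the standard Gaussian on $\mathbb R^k$. We can arrange that its relative entropy is at most $G(A')+\epsilon$, and that its covariance $1+\tilde A$ obeys $\|\tilde A-A'\|_{\rm HS}\le\epsilon$.

Let $P_1\propto\rho(Y)P_0$, with $Y=\sqrt N\,y^{(k)}$. By the central limit theorem, the normalization tends to 1 and $D_{\rm KL}(P_1\|P_0)\le G(A')+\epsilon+o(1)$. Expand $\rho$ in the contributions of cells $i$ and $j$ to $Y$, writing $\phi_i=\phi^{(k)}(u_i)$. Uniformly in $i\ne j$,

$$
\langle z_i\rho\rangle_0=\frac{\phi_i\cdot\langle\nabla\rho\rangle_0}{\sqrt N}+O(N^{-1}),\qquad
\langle z_iz_j\rho\rangle_0=\frac{\phi_i\cdot\langle\nabla^2\rho\rangle_0\,\phi_j}{N}+O(N^{-3/2}).
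$$

The central limit theorem and Gaussian integration by parts give $\langle\nabla\rho\rangle_0\to0$ and $\langle\nabla^2\rho\rangle_0\to\tilde A$.

Let $v'$ be the moment vector of $P_1$, and let $e=a_Nv_N[A]-(1-\eta)v'$. The law of large numbers gives $\limsup|e|\le\epsilon$. By convexity,

$$
\mathcal D(a_Nv_N[A])\le(1-\eta)D_{\rm KL}(P_1\|P_0)+\eta\,\mathcal D(e/\eta).
$$

Apply Lemma 2, and take $N\to\infty$, $\epsilon\to0$ and $\eta\to0$, in that order. ∎

**The case of fixed $NF$.** Let $W$ be a bounded symmetric kernel. Let $\nu$ be centered and finitely supported, with mass $M$ and $W-B_\nu\succ-1$. With probability $M/N$ use $P_{\nu/M}$. Otherwise use the distribution supplied by Lemma 3 for $A=W-B_\nu$ and $a_N=(1-M/N)^{-1}$. The moments are exactly $v_N[W]$, so

$$
\limsup\mathcal D(v_N[W])\le G(W-B_\nu)+\int I\,d\nu .\tag{B3}
$$

By the simplification above, this holds for any $\nu$ with $\int I\,d\nu<\infty$. Taking $W=xC$ gives $\limsup\Delta(N,x/N)\le\Phi(x)$.

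**The case $F\to0$, $NF\to\infty$.** Let $\nu$ be centered and finitely supported, with $B_\nu\preceq C$. We will produce $C-B_\nu$ from uniformly small patterns.

By Appendix A, $C=B_{\nu_0}$ for a finite measure $\nu_0$ on $\mathcal M$. Define $T:L^2(\nu_0)\to L^2(\pi)$ by $Th=\int h(f)f\,d\nu_0$. Then $TT^*=C$, and every $Th$ is a bounded function. Douglas's lemma [16] states that $VV^*\preceq TT^*$ implies $V=TX$ with $\|X\|\le1$. Hence $B_\nu=TRT^*$, where $R$ has finite rank and $0\preceq R\preceq1$.

Write $(1-R)^{1/2}=1-\sum_l\beta_l\,h_l\otimes h_l$, a finite sum, and set

$$
g_f=f-\sum_l\beta_l\,h_l(f)\,Th_l .
$$

Then $\int g_f\otimes g_f\,d\nu_0=T(1-R)T^*=C-B_\nu$. Moreover $\|g_f\|_\infty\le L(f)$ for some $L\ge1$ in $L^2(\nu_0)$.

Let $\omega$ place weight $L(f)^2d\nu_0(f)/(2\epsilon^2)$ on each of the patterns $\pm\epsilon g_f/L(f)$. This measure is finite and centered, and $B_\omega=C-B_\nu$. Since $I(g)=[\frac12+O(\|g\|_\infty)]\|g\|^2$,

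$$
\int I\,d\omega=\big[\tfrac12+O(\epsilon)\big]{\rm Tr}(C-B_\nu).
$$

Let $M$ be the mass of $\nu+\omega$. For $F\le1/M$, use $P_{(\nu+\omega)/M}$ with probability $FM$, and $P_0$ otherwise. This obeys Eq. (1). Using Eq. (B1) and optimizing over $\nu$ and $\epsilon$ gives $\limsup\Delta/(NF)\le\Lambda$.

**Proof of Results 1 and 2.** The functions $d$ and $\Phi$ are finite and convex. Compactness of the probability measures on $\mathcal Y$ shows that $d$ is also lower semicontinuous. Thus $d$ is continuous on $[0,F_0]$, and $\Phi$ is continuous on $(0,\infty)$.

Apply the upper bounds at $F_0$ and at rational $F$ and $x$, using countably many trial measures. Since $\Delta$ is monotone in $F$, they extend to all convergent sequences on a single event of probability one. They match Eqs. (A3)–(A5). This proves Result 1, and shows that **every limit measure in Appendix A is a minimizer**. With Eq. (B2), we have

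$$
\Delta\sim\begin{cases}
\frac14(NF)^2\,{\rm Tr}\,C^2,& NF\to0,\\
\Phi(x),& NF\to x\in(0,\infty),\\
\Lambda NF,& NF\to\infty,\ F\to0,\\
N\,d(F_*),&F\to F_*>0 .
\end{cases}\tag{B4}
$$

The bounds on $\Lambda$ in Eq. (6) follow from Eq. (2) and the choice $\nu=0$. The limits in Eq. (6) follow by a diagonal argument. Given $x_j\to\infty$, take $N_j$ so large that $\Delta(N_j,x_j/N_j)\sim\Phi(x_j)$ and $x_j/N_j\to0$, and apply the third line of Eq. (B4). Treat $F_j\to0$ in the same way.

Appendix C shows directly from Eq. (4) that $\Phi(x)=G(xC)\sim\frac14x^2\,{\rm Tr}\,C^2$ for small $x$. Thus Eq. (7) holds in all four cases of Eq. (B4). Every sequence has a subsequence in one of these cases, which proves uniformity. ∎

## Appendix C: The threshold

For $A\succ-1$ and $J=A(1+A)^{-1}$, multiplicativity of the determinant gives

$$
G(A+H)=G(A)+\tfrac12{\rm Tr}\,JH+G\big((1+A)^{-1/2}H(1+A)^{-1/2}\big).\tag{C1}
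$$

The identity extends from finite rank to Hilbert–Schmidt operators by continuity. The last term is positive unless $H=0$, and is $O(\|H\|_{\rm HS}^2)$ for small $H$.

Take $A=xC-B_\nu$. Replacing $\nu$ by $\nu'$ changes the objective in Eq. (4) by

$$
\int\big[I(f)-\tfrac12(f,Jf)\big]\,d(\nu'-\nu)
$$

plus the last term of Eq. (C1), with $H=B_\nu-B_{\nu'}$. Hence Eq. (10) is sufficient for a minimum, and then all minimizers share the same $B_\nu$. The variations $\nu'=\nu+\epsilon\delta_f$ and $\nu'=(1-\epsilon)\nu$ show that Eq. (10) is also necessary.

The operator $J_x$ increases continuously with $x$. Therefore $\nu=0$ is the unique minimizer for $x\le x_c$, and is not a minimizer for $x>x_c$. This proves the statements about $\Phi$ in Result 3.

For $x\le x_c$, every vague limit of $\nu_N$ is zero. Choosing $\phi_1$ proportional to the function that defines a burst proves (a).

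For $x>x_c$, no subsequence of $\nu_N$ tends vaguely to zero. The sets $\{|y^{(k)}|>1/k\}$ increase to $\mathcal Y\setminus\{0\}$, so a diagonal argument gives a $k$ with $\liminf\nu_N(|y^{(k)}|>1/k)>0$. This event lies in a finite union of bursts. Equation (A1) and Chebyshev's inequality bound the probability of that union by $O(1/N)$, proving (b).

For $F<F_0$, a distribution of full support obeys Eq. (1). The fields and couplings are then finite and form the gradient of $\mathcal D$. By convexity,

$$
\mathcal D(v_N[xC+\epsilon H])\ge\Delta+\frac\epsilon{2N}\sum_{i\ne j}\hat J_{ij}H(u_i,u_j).
$$

By Eqs. (B3) and (C1), the upper limit of the left side is at most $\Phi(x)+\frac\epsilon2{\rm Tr}\,JH+O(\epsilon^2)$. Since $\Delta\to\Phi(x)$, letting $\epsilon\to0$ from both sides completes (c). ∎

## Appendix D: Dependence on the firing rate

**Result 4(a).** Let $e$ be a normalized eigenfunction of $C$ with positive eigenvalue. It is bounded because $C$ is bounded. If $x_c=\infty$, letting $x\to\infty$ in Eq. (9) gives $I(f)\ge\frac12(e,f)^2$, and hence $\Psi(te)\le t^2/2$. But

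$$
\Psi(te)+\Psi(-te)=t^2+\frac{t^4}{12}\int\frac{6m^2-2}{1-m^2}\,e^4\,d\pi+O(t^6),
$$

which exceeds $t^2$ for small $t\neq0$ when $m^2>1/3$.

For constant $m$ with $m^2\le1/3$, take $C=e\otimes e$, where $e=\pm1$ on two equal halves of the population. With $w=(1-m^2)/4\ge1/6$,

$$
e^{2\Psi(te)}=1+2w\big[\cosh(t/\sqrt w)-1\big]\le e^{t^2}.
$$

The inequality holds term by term, since $(2k)!\ge2\cdot6^{k-1}k!$ for $k\ge1$. By duality $I(f)\ge\frac12(e,f)^2$, so $x_c=\infty$.

**Result 4(b).** Put $\xi=\inf_f2I(f)/(f,Cf)$. Since $xC/(1+x\lambda_1)\preceq J_x\preceq xC$, we have $\xi\le x_c\le\xi/(1-\xi\lambda_1)$ whenever $\xi\lambda_1<1$. It suffices to estimate $\xi$.

Write $q=1-p$, $\ell=\ln(1/p)$ and $f=t/\sqrt{pq}$, so that the pattern has firing probability $p+t(u)$. The choice $t=q\mathbf 1_E$ gives $\xi\le2p\ell/(q\kappa)$.

For the converse, split $t=t_1+t_2$, where $t_1=t\,\mathbf 1_{t>\ell^{-2}}$. Where $t>\ell^{-2}$, the relative entropy of a cell is at least $t\ln(t/p)-t\ge[1-o(1)]\ell t$. Elsewhere it is at least $t^2/[2(p+\ell^{-2})]$. Since $t_1=\int_0^1\mathbf 1_{t_1>s}\,ds$ and $C\succeq0$, convexity gives

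$$
(t_1,Ct_1)\le\kappa\int t_1\,d\pi\le[1+o(1)]\,\kappa I(f)/\ell .
$$

Also $(t_2,Ct_2)\le2\lambda_1(p+\ell^{-2})I(f)=o(1)\,I(f)/\ell$. The triangle inequality for the seminorm defined by $C$ gives $(t,Ct)\le[1+o(1)]\kappa I(f)/\ell$, uniformly in $f$. Thus $\xi\ge[1-o(1)]\,2p\ell/\kappa$.

**Result 4(c).** Suppose that $C=\sum_lt_l\otimes t_l$ with $t_l\ge0$. Give the pattern $\sqrt{q/p}\;t_l/\|t_l\|_\infty$ the mass $(p/q)\|t_l\|_\infty^2$. Then $B_\nu=C$, and each pattern costs at most $\ell$, so $\Lambda=O(p\ell)$. Equation (6) gives the matching lower bound, since $\theta\sim2p\ell$.

Otherwise, separate $C$ from the closed cone of completely positive matrices, and add a small multiple of the identity to the separating matrix. This gives $H$ with ${\rm Tr}\,HC<0$ and $(t,Ht)\ge\epsilon\|t\|^2$ for all $t\ge0$. Splitting $f=f_+-f_-$ and completing the square,

$$
-(f,Hf)\le K\|f_-\|^2,\qquad K=\|H\|+\|H\|^2/\epsilon .
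$$

For $p\le1/2$, lowering a cell's firing probability lowers its variance, which gives $I(f)\ge\frac12\|f_-\|^2$. Thus $\int I\,d\nu\ge-{\rm Tr}(HB_\nu)/(2K)$. We also have $\frac12{\rm Tr}(C-B_\nu)\ge-{\rm Tr}[H(C-B_\nu)]/(2K)$. Adding these gives $\Lambda\ge-{\rm Tr}(HC)/(2K)>0$, independently of $p$.

In the example with six directions, each $t_l$ must lie in the range of $C$, so it is a multiple of $1+a\cos(\vartheta-\alpha)$. Nonnegativity requires $a^2\le4/3$. The number $\gamma$ is a weighted mean of $a^2/2$, so $\gamma\le2/3$. Conversely, averaging such a function with $a^2=2\gamma$ over the six phases midway between preferred directions realizes any $\gamma\le2/3$.

**Result 4(d).** Every nonzero positive semidefinite matrix is allowed for small $F_0$, by using patterns proportional to plus and minus its eigenvectors. Since $\theta<1$ and the minimum in Eq. (5) is attained, $\Lambda=\frac\theta2{\rm Tr}\,C$ holds exactly when $C=B_\nu$ for a measure whose patterns give equality in Eq. (2). These are the patterns that reverse $m$ on some set $E$ of types and leave the others unchanged.

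The condition is therefore that $C$ lie in the cone generated by the matrices $\mathbf 1_E\otimes\mathbf 1_E$. This cone consists of positive semidefinite matrices and is linearly equivalent to the cut cone, for which deciding membership is NP-complete [17]. ∎

## References

[1] E. T. Jaynes, Phys. Rev. **106**, 620 (1957).

[2] E. Schneidman, M. J. Berry II, R. Segev, and W. Bialek, Nature **440**, 1007 (2006).

[3] F. Azhar and W. Bialek, When are correlations strong?, arXiv:1012.5987 (2010).

[4] V. Sessak and R. Monasson, J. Phys. A **42**, 055001 (2009).

[5] S. Cocco, R. Monasson, and V. Sessak, Phys. Rev. E **83**, 051123 (2011).

[6] S. Amari, H. Nakahara, S. Wu, and Y. Sakai, Neural Comput. **15**, 127 (2003).

[7] J. H. Macke, M. Opper, and M. Bethge, Phys. Rev. Lett. **106**, 208102 (2011).

[8] V. Rostami, P. Porta Mana, S. Grün, and M. Helias, PLoS Comput. Biol. **13**, e1005762 (2017).

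[9] L. Di Carlo, F. Mignacco, C. W. Lynn, and W. Bialek, arXiv:2504.15197 and arXiv:2508.02633 (2025).

[10] D. P. Carcamo and C. W. Lynn, Emergence of criticality in models of real neurons, arXiv:2609.09438 (2026).

[11] R. S. Ellis and J. S. Rosen, Ann. Probab. **10**, 47 (1982); E. Bolthausen, Probab. Theory Relat. Fields **72**, 305 (1986).

[12] M. Kearns and L. Saul, in *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence* (1998); E. Ordentlich and M. J. Weinberger, IEEE Trans. Inf. Theory **51**, 1836 (2005).

[13] A. Berman and N. Shaked-Monderer, *Completely Positive Matrices* (World Scientific, 2003).

[14] Y. Roudi, S. Nirenberg, and P. E. Latham, PLoS Comput. Biol. **5**, e1000380 (2009).

[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Ch. 10.

[16] R. G. Douglas, Proc. Amer. Math. Soc. **17**, 413 (1966).

[17] D. Avis and M. Deza, Networks **21**, 595 (1991); M. Deza and M. Laurent, *Geometry of Cuts and Metrics* (Springer, 1997), Ch. 5.
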